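# $H_\infty$ Analysis Beyond the Quadratic Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the covariance semidefinite program for the $H_\infty$ norm also computes $\ell_p$ gains with $p\ne2$. For almost every stable complex system, the unmodified program gives the exact $\ell_p$ gain on an open interval of exponents around 2, and the sinusoid extracted from it remains a worst-case input. We characterize all systems with this property by three conditions at the peak frequencies. For arbitrary systems, we replace the covariance by a $p$th order analogue. The resulting convex program is exact for every system if and only if $p\notin\{4,6,8,\dots\}$.

## Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $W^*$ for the conjugate transpose, and $j=\sqrt{-1}$. Exponents satisfy $1<p<\infty$, and $\|h\|_p^p=\sum_k|h_k|^p$. Frequencies are taken modulo $2\pi$. The letters $c$ and $K$ denote positive constants that may change from line to line.

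## I. Introduction

You and Gattami [1] proved that a semidefinite program (SDP) in the covariance of the state and the input computes the $H_\infty$ norm of any stable system, and that a rank one solution yields a worst-case sinusoid. The formulation is due to Gattami and Bamieh [2], and it is dual to the Kalman–Yakubovich–Popov (KYP) lemma [5]. Later work added quadratic constraints on the input [3] and linear costs on general cones [4].

These results do not determine the $\ell_p$ gain of a general system for $p\neq2$. Interpolation gives an upper bound that approaches the $H_\infty$ norm as $p\to2$. We show that for almost every complex system the two gains are *equal* once $p$ is close enough to 2, and we identify the exceptions.

The closest work concerns scalar Fourier multipliers whose norm is an attained value. Fefferman and Shapiro [7] constructed an open family of these on the circle group, where the spectrum is discrete. Shapiro [6] and Benyamini and Lin [8] studied their structure, and the scalar case of our reduction to a single peak is in substance theirs. Contractivity on an interval of exponents is known for second order differential operators [11], and it fails for higher order ones [10]. Thomée [12] used related peak conditions for the weaker property of power boundedness. We know of no earlier necessary and sufficient condition, or genericity theorem, for the equality studied here.

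Finally, we extend the program itself to all exponents. There, the equimeasurability theorem of Plotkin [13] and Rudin [14] replaces the rank one decomposition of [1].

## II. $\ell_p$ analysis for discrete time LTI systems

### A. Problem formulation

Let $A,B,C,D$ be complex matrices with $A$ Schur stable, and consider
$$x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k+Dw_k,\qquad x_0=0,$$
with $x_k\in\mathbb C^n$ and $w_k\in\mathbb C^m$. We assume that the frequency response
$$G(\theta)=D+C(e^{j\theta}I-A)^{-1}B=\sum_{k\ge0}g_ke^{-jk\theta}$$
is not identically zero. We also write $G$ for convolution with $(g_k)$, and $\gamma_p$ for its norm on $\ell_p(\mathbb Z)$.

The number $\gamma_p$ is also the gain for the $p$-power norm $\limsup_N(\frac1N\sum_{k<N}|h_k|^p)^{1/p}$. Causality bounds the power gain by $\gamma_p$. Repeating a finitely supported input with a long period gives the reverse inequality.

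The program of [1] is
$$
\begin{aligned}
\mu_{\rm opt}=\max_{V\succeq0}\ &\operatorname{Tr}\big([C\ D]V[C\ D]^*\big)\\
\text{s.t. }&[I\ 0]V[I\ 0]^*=[A\ B]V[A\ B]^*,\\
&\operatorname{Tr}\big([0\ I]V[0\ I]^*\big)\le1 .
\end{aligned}\tag{1}
$$
Theorem 1 of [1] states that $\gamma:=\sqrt{\mu_{\rm opt}}$ equals $\gamma_2=\max_\theta\|G(\theta)\|$. Sinusoidal inputs show that $\gamma_p\ge\gamma$ for every $p$.

Call $\theta$ a *peak* if $\|G(\theta)\|=\gamma$. We say that $G$ is *coherent* if it has finitely many peaks $\theta_1,\dots,\theta_r$ and the spaces $E_i=\ker(\gamma^2I-G(\theta_i)^*G(\theta_i))$ satisfy the following conditions.

- **(C1) Nondegeneracy.** For some $c>0$ and all $\theta$, we have $\gamma-\|G(\theta)\|\ge c\operatorname{dist}(\theta,\{\theta_1,\dots,\theta_r\})^2$.
- **(C2) Orthogonality.** The spaces $E_i$ are mutually orthogonal, and so are the spaces $G(\theta_i)E_i$.
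- **(C3) Common group delay.** There is $\tau\in\mathbb R$ such that $v^*G(\theta_i)^*jG'(\theta_i)v=\tau\gamma^2|v|^2$ for all $i$ and all $v\in E_i$.

The left side in (C3) is always real, because $|G(\theta)v|^2$ is maximal at $\theta_i$. So for a single peak with a simple top singular value, only (C1) is a restriction. A scalar system is coherent exactly when $|G|^2$ has one maximizer and its second derivative there is negative.

If only one $g_k$ is nonzero, we call $G$ a *pure delay*. Otherwise, let $d$ be the first index with $g_d\neq0$, and let $N=\gcd\{k-d:g_k\ne0\}$. The *reduced system* $G_0$ is defined by $G(\theta)=e^{-jd\theta}G_0(N\theta)$. It is again stable and rational. Splitting time into residue classes modulo $N$ shows that $G$ and $G_0$ have the same gain for every $p$.

### B. Main result

**Theorem 1.** *The following statements are equivalent.*

1. *$\gamma_p=\sqrt{\mu_{\rm opt}}$ for all $p$ in an open interval containing 2.*
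2. *$\gamma_p=\sqrt{\mu_{\rm opt}}$ for some $p<2$ and for some $p>2$.*
3. *$G$ is a pure delay, or $G_0$ is coherent.*

*For scalar systems, these are also equivalent to equality for a single $p\ne2$. For every fixed $(A,B)$, they hold for Lebesgue almost every complex $(C,D)$.*

Thus the exactness in [1] generically extends from one exponent to an interval, with the same SDP. As in [1], controllability is not assumed. The proof begins with the construction of a suitable dual solution.

For $\xi=(x,w)$, put $x_+=Ax+Bw$ and $z=Cx+Dw$. For Hermitian $P$, define
$$Q(\xi)=|w|^2-|z|^2+x^*Px-x_+^*Px_+ .$$
Let $\xi(\theta,w)=((e^{j\theta}I-A)^{-1}Bw,\;w)$, and let $\mathcal K$ be the span of the vectors $\xi(\theta_i,v)$ with $v\in E_i$.

**Lemma 2 (Dual solution).** *Let $G$ be coherent, with $\gamma=1$ and a minimal realization. Then $\tau>0$, and there are $P\succ0$ and $\varepsilon>0$ such that $Q(\xi)\ge\varepsilon^2\operatorname{dist}(\xi,\mathcal K)^2$ for all $\xi$, and*
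$$|w|^2=|z|^2=x^*Px/\tau=x_+^*Px_+/\tau\qquad(\xi\in\mathcal K).\tag{2}$$

*Proof.* Consider the seminorm $\pi_\theta(w)=(|w|^2-|G(\theta)w|^2)^{1/2}$. We first show that
$$\operatorname{dist}(\xi(\theta,w),\mathcal K)\le K\pi_\theta(w).\tag{3}$$
Away from the peaks, this follows from compactness. Near $\theta_i$, put $\delta=|\theta-\theta_i|$ and write $w=v+v^\perp$ with $v\in E_i$ and $v^\perp\perp E_i$.

Condition (C1) gives $\delta|w|\le K\pi_\theta(w)$. The smooth nonnegative function $\theta\mapsto\pi_\theta(v)^2$ vanishes at $\theta_i$, so $\pi_\theta(v)\le K\delta|v|$. Since $\pi_{\theta_i}$ is a norm on $E_i^\perp$,
$$|v^\perp|\le K\pi_\theta(v^\perp)\le K\big(\pi_\theta(w)+\pi_\theta(v)\big)\le K\pi_\theta(w).$$
Now (3) follows from $|\xi(\theta,w)-\xi(\theta_i,v)|\le K(\delta|w|+|v^\perp|)$.

Let $L$ be the orthogonal projection onto $\mathcal K^\perp$. By (3), the system with output $(z,\varepsilon L\xi)$ has $H_\infty$ norm at most one for small $\varepsilon$. The KYP lemma (Appendix A) gives $P$ with $Q\ge\varepsilon^2|L\xi|^2$. Setting $w=0$ gives $P-A^*PA\succeq C^*C$, so $P\succ0$ by observability.

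Fix $\xi=\xi(\theta_i,v)$ with $0\neq v\in E_i$. Then $x_+=e^{j\theta_i}x$ and $Q(\xi)=0$. Since $Q\ge0$, polarization gives, for every $\tilde\xi$,
$$\tilde w^*v-\tilde z^*z+\tilde x^*Px-e^{j\theta_i}\tilde x_+^*Px=0 .$$
For $\tilde\xi=\xi(\theta_l,\tilde v)$ with $l\neq i$ and $\tilde v\in E_l$, this identity and (C2) give $\tilde x^*Px=0$. For $\tilde\xi=((e^{j\theta_i}I-A)^{-1}x,\,0)$, it gives
$$x^*Px=e^{j\theta_i}z^*C(e^{j\theta_i}I-A)^{-2}Bv=z^*jG'(\theta_i)v=\tau|v|^2 .$$

If $\tau=0$, then $x=0$ and $Bv=0$. In that case $G(\theta)v$ is constant and every frequency is a peak, which is excluded. Hence $\tau>0$. At $\sum_i\xi(\theta_i,v_i)$, all four expressions in (2) equal $\sum_i|v_i|^2$. ∎

The next result turns this quadratic certificate into one of degree $p$. Define the seminorms
$$a_1=|w|,\quad a_2=|z|,\quad a_3=(x^*Px/\tau)^{1/2},\quad a_4=(x_+^*Px_+/\tau)^{1/2}.$$

**Proposition 3 (Range of exponents).** *In the setting of Lemma 2, there is $\Lambda>0$ such that $(a_i-a_l)^2\le\Lambda Q$ for all $i,l$ and all $\xi$. For any such $\Lambda$, we have $\gamma_p=1$ whenever $p\le4$ and*
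$$\Big|1-\frac2p\Big|\le\frac1{4\Lambda(1+\tau)}.\tag{4}$$

*Proof.* The four seminorms are Lipschitz, and they agree on $\mathcal K$. Hence $|a_i-a_l|\le K\operatorname{dist}(\xi,\mathcal K)$, and Lemma 2 gives $\Lambda$. We claim that
$$a_2^p+\tau a_4^p\le a_1^p+\tau a_3^p.\tag{5}$$
By homogeneity, we may assume that $\max_i a_i=1$.

Put $s=p/2\le2$. The terms of order at least two in the binomial series of $(1-y)^s$ have a common sign for $y\ge0$, and they sum to $s-1$ at $y=1$. Taking $y=1-a_i^2$, we obtain $a_i^p=1+s(a_i^2-1)+r_i$. Here the $r_i$ have a common sign, and
$$|r_i|\le|s-1|(1-a_i^2)^2\le4|s-1|(1-a_i)^2\le4|s-1|\Lambda Q .$$
Consequently,
$$
\begin{aligned}
a_1^p-a_2^p+\tau(a_3^p-a_4^p)&=sQ+r_1-r_2+\tau(r_3-r_4)\\
&\ge\big(s-4\Lambda(1+\tau)|s-1|\big)Q,
\end{aligned}
$$
which is nonnegative by (4). Summing (5) along a trajectory from $x_0=0$ gives $\gamma_p\le1$. ∎

The converse and the genericity statement have longer proofs, which are given in Appendices B and C.

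**Proposition 4 (Necessity).** *Suppose that $G$ is not a pure delay, and that $\gamma_p=\gamma_{p/(p-1)}=\gamma$ for some $p\in(2,3)$. Then $G_0$ is coherent.*

**Proposition 5 (Genericity).** *Fix $(A,B)$ with $B\ne0$. For almost every $(C,D)$, the system is coherent, with one peak and $\dim E_1=1$.*

*Proof of Theorem 1.* Statements 1 and 2 are equivalent by the Riesz–Thorin theorem and the bound $\gamma_p\ge\gamma$. Proposition 4 shows that 1 implies 3.

A pure delay has gain $\|g_d\|$ for every $p$. If $G_0$ is coherent, normalize it and apply Proposition 3 to a minimal realization. Thus 3 implies 1.

For scalar systems, duality and time reversal give $\gamma_p=\gamma_{p/(p-1)}$, so one exponent suffices. The last assertion follows from Propositions 3 and 5 when $B\ne0$. When $B=0$, the system is a pure delay. ∎

**Remark 1.** Both sides of 2 are needed for multivariable systems. The system $z_k=(w_k,w_{k-1})/\sqrt2$ has $\gamma_p=1$ for $p\ge2$, by convexity. An impulse shows that $\gamma_p>1$ for $p<2$.

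### C. The worst-case input

The procedure of [1] returns an input $w_k=e^{j\theta_{\rm opt}k}w_{\rm opt}$ with $|w_{\rm opt}|=1$ and $|G(\theta_{\rm opt})w_{\rm opt}|=\gamma$. This input and its steady-state output have constant modulus, so their $p$-power norms are $1$ and $\gamma$ for every $p$. The same input is therefore worst-case throughout the interval of Theorem 1.

No sinusoid has gain above $\gamma$. Hence Theorem 1 also characterizes the systems that have a worst-case sinusoid for all $p$ near 2.

### D. Connection to the KYP lemma

The inequality $Q\ge0$ is the linear matrix inequality of the KYP lemma. Inequality (5) says that a power of its storage function, namely $\tau^{1-p/2}(x^*Px)^{p/2}$, certifies the exact $\ell_p$ gain. The following example shows how this can break down.

**Example 1.** Let $z_k=3w_k+aw_{k-1}-w_{k-2}$ with $a>0$. Then
$$|G(\theta)|^2=16+a^2+4a\cos\theta-12\cos^2\theta .$$
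For $a>6$, the only peak is $\theta=0$, and it is nondegenerate. Hence $\gamma_p=a+2$ for all $p$ near 2, although $\sum_k|g_k|=a+4$.

For $a=6$ the peak is degenerate, and for $a<6$ there are two peaks. In both cases, $\gamma_p>\gamma_2$ for every $p\ne2$. Since $\gamma_p$ is continuous in $a$, the interval of exactness shrinks to $\{2\}$ as $a\downarrow6$. Thus the interval must depend on the system.

The example also shows that genericity refers to complex data, the setting of [1]. Real systems have peaks in pairs $\pm\theta$, and both outcomes occur for open sets of real coefficients.

## III. $\ell_p$ analysis of arbitrary systems

To treat the remaining systems and exponents, we change the program. For a random vector $\xi=(x,w)$ with finite $p$th moment, consider
$$
\begin{aligned}
\nu_p=\sup\ &\mathbb E|Cx+Dw|^p\\
\text{s.t. }&\mathbb E|h^*x|^p=\mathbb E|h^*(Ax+Bw)|^p\quad(h\in\mathbb C^n),\\
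&\mathbb E|w|^p\le1 .
\end{aligned}\tag{6}
$$
Up to a constant, $|y|^p$ is the average of $|u^*y|^p$ over unit vectors $u$. So (6) is a convex program whose objective and constraints are linear in the *$p$-covariance* $\eta\mapsto\mathbb E|\eta^*\xi|^p$. For $p=2$ it is exactly (1). It is finite dimensional for even $p$, and in general infinite dimensional otherwise.

**Theorem 6.** *(a) If $p\notin\{4,6,8,\dots\}$, then $\nu_p=\gamma_p^p$ for every stable system.*

*(b) If $p\in\{4,6,8,\dots\}$, there is $c_p>0$ such that, for each $n=2^q$ with $q\ge1$, some stable scalar system with $n$ states has $\nu_p\ge n^{c_p}\gamma_p^p$.*

Part (a) contains Theorem 1 of [1] as the case $p=2$. Its proof combines the Plotkin–Rudin theorem with the available storage of Willems [15]. Part (b) is proved in Appendix D.

*Proof of (a).* By [1], we may assume that $p$ is not even. Take a finitely supported input with $\|w\|_p=1$. Let $\xi=2^{(k+1)/p}(x_k,w_k)$ with probability $2^{-k-1}$, for $k\geq0$. This vector is feasible because $x_0=0$, and its value is $\|z\|_p^p$. Thus $\nu_p\ge\gamma_p^p$.

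For the converse, fix $\beta>\gamma_p$ and define
$$S(x)=\sup\sum_{k\ge0}\big(|z_k|^p-\beta^p|w_k|^p\big),$$
where the supremum is over finitely supported inputs and the initial state is $x$. Since $\|z\|_p\le K|x|+\gamma_p\|w\|_p$, we have $0\le S(x)\le K|x|^p$. The function $S$ is lower semicontinuous and satisfies $S(\lambda x)=|\lambda|^pS(x)$. Prepending one step to an input gives
$$S(x)\ge|z|^p-\beta^p|w|^p+S(x_+).\tag{7}$$

Let $\xi$ be feasible. By Fubini's theorem, there is $h_0$ such that, almost surely, $h_0^*x\ne0$ when $x\ne0$, and $h_0^*x_+\ne0$ when $x_+\neq0$. On $\{x\ne0\}$, put $f=x/(h_0^*x)$ and $d\sigma=|h_0^*x|^p\,d\mathbb P$. Define $f_+$ and $\sigma_+$ in the same way from $x_+$.

The constraint in (6), applied to $h_0+h$, gives
$$\int|1+h^*f|^pd\sigma=\int|1+h^*f_+|^pd\sigma_+\qquad(h\in\mathbb C^n).$$
By the Plotkin–Rudin theorem, $f$ and $f_+$ have the same distribution. Hence
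$$\mathbb ES(x)=\int S(f)\,d\sigma=\int S(f_+)\,d\sigma_+=\mathbb ES(x_+).$$
Taking expectations in (7) gives $\mathbb E|z|^p\le\beta^p$. Let $\beta\downarrow\gamma_p$. ∎

## IV. Conclusion

The covariance SDP and its worst-case sinusoid are exact on an interval of exponents around 2 precisely for pure delays and for systems whose reduction is coherent. This includes almost every complex system. The $p$-covariance program is exact for all systems precisely when $p\notin\{4,6,8,\dots\}$. We have not determined the maximal interval for a given system, or the best exponent $c_p$.

## References

[1] S. You and A. Gattami, "$H_\infty$ analysis revisited," arXiv preprint, Dec. 2014.

[2] A. Gattami and B. Bamieh, "Simple covariance approach to $H_\infty$ analysis," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] S. You, A. Gattami, and J. C. Doyle, "Primal robustness and semidefinite cones," arXiv:1503.07561, 2015.

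[4] E. Vladu, A. Megretski, and A. Rantzer, "On integral linear constraints on convex cones," arXiv:2604.01511, 2026.

[5] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[6] H. S. Shapiro, "Fourier multipliers whose multiplier norm is an attained value," in *Linear Operators and Approximation*, Birkhäuser, 1972.

[7] C. Fefferman and H. S. Shapiro, "A planar face on the unit sphere of the multiplier space $M_p$, $1<p<\infty$," *Proc. Amer. Math. Soc.*, vol. 36, 1972.

[8] Y. Benyamini and P.-K. Lin, "Norm one multipliers on $L^p(G)$," *Ark. Mat.*, vol. 24, pp. 159–173.

[9] T. Andô, "Contractive projections in $L_p$ spaces," *Pacific J. Math.*, vol. 17, 1966.

[10] M. Langer and V. Maz'ya, "On $L^p$-contractivity of semigroups generated by linear partial differential operators," *J. Funct. Anal.*, vol. 164, 1999.

[11] A. Cialdea and V. Maz'ya, "Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients," *J. Math. Pures Appl.*, vol. 84, 2005.

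[12] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

[13] A. I. Plotkin, "Continuation of $L^p$-isometries," *J. Soviet Math.*, vol. 2, 1974.

[14] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana Univ. Math. J.*, vol. 25, 1976.

[15] J. C. Willems, "Dissipative dynamical systems, Part I," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[16] B. Randrianantoanina, "On isometric stability of complemented subspaces of $L_p$," *Israel J. Math.*, vol. 113, 1999.

[17] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[18] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

## Appendix

### A. Results from the literature

**KYP lemma** ([5]; [3, Theorem 3]). If $A$ is Schur stable, $(A,B)$ is controllable, and $\gamma_2\le1$, then $Q\ge0$ for some Hermitian $P$.

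**Plotkin–Rudin theorem** [13], [14]. Suppose that $p$ is not an even integer. Let $\sigma,\sigma'$ be finite positive measures, and let $f\in L_p(\sigma;\mathbb C^n)$ and $f'\in L_p(\sigma';\mathbb C^n)$. If $\int|1+h^*f|^pd\sigma=\int|1+h^*f'|^pd\sigma'$ for all $h\in\mathbb C^n$, then $f$ and $f'$ have the same distribution.

**Rellich's theorem** [17]. A Hermitian matrix that depends analytically on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

**Alexandrov's theorem** [18]. A finite convex function on a Euclidean space has a second order Taylor expansion at almost every point.

### B. Proof of Proposition 4

Replace $G$ by $G_0/\gamma$. Then the differences of indices in $\{l:g_l\ne0\}$ generate $\mathbb Z$. By duality, both $G$ and its adjoint $G^*$ are contractions on $\ell_p$.

The operator $\Pi=I-G^*G$ is a convolution with an exponentially decaying kernel $(\Pi_l)$. Let $J(y)=|y|^{p-2}y$, applied termwise to sequences, and put
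$$\Phi(u)=\operatorname{Re}\sum_k(Ju_k)^*(\Pi u)_k .$$
Convexity gives $\|G^*Gu\|_p^p\ge\|u\|_p^p-p\Phi(u)$. Therefore
$$\|u\|_p^p-\|Gu\|_p^p\ \text{ and }\ \|Gu\|_p^p-\|G^*Gu\|_p^p\ \text{ lie in }[0,p\Phi(u)].\tag{8}$$

Call a sequence $w$ *extremal* if $\Pi w=0$ and $w$ is a pointwise limit of finitely supported sequences $u^R$ with $|u^R_k|\le K(1+|k|)$ and $\Phi(u^R)\to0$. The use of $J$ below follows the theory of contractive projections [9].

**Lemma 7.** *Let $w\neq0$ be extremal, and let $z=Gw$. Then $G^*Jz=Jw$ and $GJw=Jz$, so $\Pi Jw=0$. Moreover, no term of $w$ or $z$ is zero.*

*Proof.* Let $h$ be finitely supported. Apply contractivity to $u^R+h$ and to $Gu^R+h$, and use (8). Since $Gh$ and $G^*h$ decay exponentially, dominated convergence gives
$$\sum_k\big(|z_k+(Gh)_k|^p-|z_k|^p\big)\le\sum_k\big(|w_k+h_k|^p-|w_k|^p\big),\tag{9}$$
$$\sum_k\big(|w_k+(G^*h)_k|^p-|w_k|^p\big)\le\sum_k\big(|z_k+h_k|^p-|z_k|^p\big).\tag{10}$$
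Replacing $h$ by $th$ and differentiating at $t=0$ proves the two identities.

Suppose that $w_i=0$. Use (9) with $h$ equal to $\pm tv$ at time $i$ and zero elsewhere, and add the two inequalities. Since
$$|a+b|^p+|a-b|^p-2|a|^p\ge p|a|^{p-2}|b|^2,$$
we obtain $p\,t^2|z_{i+l}|^{p-2}|g_lv|^2\le2t^p|v|^p$ for all $l$, $v$ and $t>0$. Letting $t\to0$ shows that $z_{i+l}=0$ whenever $g_l\ne0$.

In the same way, (10) shows that $z_k=0$ implies $w_{k-l}=0$ whenever $g_l\ne0$. The zero set of $w$ is thus invariant under a symmetric set of translations that generates $\mathbb Z$. So it is empty, and the zero set of $z$ is empty too. ∎

We use the following averaging fact. Suppose that $\varphi$ is continuous with compact support, and that $b_k$ is a uniform limit of finite sums of sinusoids, with mean $\bar b$. Then
$$R^{-1}\sum_k\varphi(k/R)b_k\longrightarrow\bar b\int\varphi\qquad(R\to\infty).\tag{11}$$
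This is a Riemann sum calculation for one sinusoid, and the general case follows by approximation. Fix a smooth, compactly supported $\chi\ge0$ that equals one near zero.

*Step 1: finitely many peaks.* Let $\mathcal N$ be the span of the sequences $e^{j\theta k}v$ with $\Pi(\theta)v=0$. For $w\in\mathcal N$, put $u^R_k=\chi(k/R)w_k$. Since $\Pi w=0$,
$$(\Pi u^R)_k=-R^{-1}\chi'(k/R)y_k+O(R^{-2}),\qquad y_k=\sum_ll\,\Pi_lw_{k-l}.$$
Apply (11) with $b_k=\operatorname{Re}(Jw_k)^*y_k$. This gives $\Phi(u^R)\to-\bar b\int\chi^{p-1}\chi'=0$, so $w$ is extremal. By Lemma 7, the map $w\mapsto w_0$ is injective on $\mathcal N$. Hence $\dim\mathcal N\le m$, and there are finitely many peaks.

If $y$ has polynomial growth and $\Pi y=0$, its Fourier transform is now a distribution supported on finitely many points. Thus
$$y_k=\sum_ie^{j\theta_ik}q_i(k)\tag{12}$$
for vector polynomials $q_i$. If $y\ne0$, the mean of $|y_k|^2$ over $1\le k\le R$ is asymptotic to $cR^{2e}$, where the integer $e$ is the largest degree of the $q_i$. In particular, bounded solutions lie in $\mathcal N$.

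*Step 2: condition (C2).* Let $0\ne w\in\mathcal N$. By Lemma 7 and Step 1, $Jw-|w_0|^{p-2}w$ lies in $\mathcal N$. It vanishes at time zero, so it vanishes identically. Thus $|w_k|$ is constant. Also $Jz=GJw=|w_0|^{p-2}z$, so $|z_k|$ is constant.

Take $w_k=e^{j\theta_ik}v+\lambda e^{j\theta_lk}\tilde v$ with $i\ne l$, $v\in E_i$, $\tilde v\in E_l$ and arbitrary $\lambda\in\mathbb C$. Comparing times 0 and 1 gives $v\perp\tilde v$ and $G(\theta_i)v\perp G(\theta_l)\tilde v$.

*Step 3: condition (C1).* Suppose that (C1) fails near a peak. Modulating the impulse response, we may assume that this peak is $0$. The analytic eigenvalues of $\Pi(\theta)$ are nonnegative, so one of them is $O(\theta^4)$. Let $v(\theta)$ be a corresponding analytic unit eigenvector.

Choose a vector trigonometric polynomial $f(\theta)=\sum_lf_le^{-jl\theta}$ with $f(\theta)-v(\theta)=O(\theta^4)$. Then
$$\Pi(\theta)f(\theta)=(1-e^{-j\theta})^4\rho(\theta),$$
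where $\rho$ is analytic and periodic, and so has summable Fourier coefficients.

Let $u^R$ be the convolution of $(f_l)$ with the sequence $k\chi(k/R)$. Its pointwise limit has the form $w_k=kv(0)+v_1$, and $\Pi w=0$. The fourth difference of $k\chi(k/R)$ is $O(R^{-3})$ and has $O(R)$ nonzero terms. Therefore
$$|\Phi(u^R)|\le\|Ju^R\|_\infty\|\Pi u^R\|_1=O(R^{p-1}R^{-2})\to0,$$
because $p<3$.

Thus $w$ is extremal, and $Jw$ has the form (12). But the mean of $|Jw_k|^2$ over $1\le k\le R$ is asymptotic to $cR^{2(p-1)}$, and $p-1$ is not an integer. This is a contradiction.

*Step 4: condition (C3).* Let $\Gamma_i$ be the compression of $G(\theta_i)^*jG'(\theta_i)$ to $E_i$. As noted after (C3), its quadratic form is real. So $\Gamma=\bigoplus_i\Gamma_i$ is Hermitian on the orthogonal sum $E=\bigoplus_iE_i$.

Take a smooth, compactly supported $a:\mathbb R\to E$ with components $a_i$, and put $u_k=\sum_ie^{j\theta_ik}a_i(k/R)$. Then $(Gu)_k=y_k-R^{-1}\tilde y_k+O(R^{-2})$, where
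$$y_k=\sum_ie^{j\theta_ik}G(\theta_i)a_i(k/R),\qquad \tilde y_k=\sum_ie^{j\theta_ik}jG'(\theta_i)a_i'(k/R).$$
By (C2), $|u_k|=|y_k|=|a(k/R)|$. Contractivity and convexity give
$$0\ge\|Gu\|_p^p-\|y\|_p^p\ge-\frac pR\sum_k|a(k/R)|^{p-2}\operatorname{Re}\,y_k^*\tilde y_k+O(R^{-1}).$$
The terms involving two different peaks vanish in the limit, by (11). Hence
$$\int|a|^{p-2}\operatorname{Re}(a^*\Gamma a')\,dt\ge0.\tag{13}$$

Suppose that $\Gamma$ has eigenvalues $\tau_1>\tau_2$, with unit eigenvectors $e_1,e_2$. Let $a$ move radially from $0$ to $e_1$, along the unit sphere to $e_2$, and radially back to $0$. Parametrize this path smoothly by stopping at the corners. The integral in (13) is then
$$\frac{\tau_1}p+\frac{\tau_2-\tau_1}2-\frac{\tau_2}p=(\tau_1-\tau_2)\Big(\frac1p-\frac12\Big)<0 .$$
This contradiction shows that $\Gamma$ is a multiple of the identity, which is (C3). ∎

### C. Proof of Proposition 5

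Put $Y=[C\ D]$ and $\langle W,Y\rangle=\operatorname{Re}\operatorname{Tr}(W^*Y)$, and use the Frobenius norm. Then $\gamma(Y)=\max_{W\in\mathcal W}\langle W,Y\rangle$, where $\mathcal W$ is the compact set of matrices $u\,\xi(\theta,v)^*$ with $|u|=|v|=1$. In particular, $\gamma$ is convex in $Y$.

By Alexandrov's theorem, for almost every $Y$ there is a maximizer $W_0=u_0\xi(\theta_0,v_0)^*$ such that
$$\gamma(Y+H)\le\gamma(Y)+\langle W_0,H\rangle+K\|H\|_F^2$$
for small $H$. Choosing $H$ to be a small fixed multiple of $W-W_0$ gives
$$\gamma(Y)-\langle W,Y\rangle\ge c\|W-W_0\|_F^2\qquad(W\in\mathcal W).\tag{14}$$

Suppose that $Bv_0\ne0$, so that $W_0[I\ 0]^*\ne0$. Every $W=u\,\xi(\theta,v)^*$ satisfies $W[A\ B]^*=e^{-j\theta}W[I\ 0]^*$. Subtracting the identities for $W$ and $W_0$ gives $|e^{j\theta}-e^{j\theta_0}|\le K\|W-W_0\|_F$.

Taking $u,v$ to be top singular vectors of $G(\theta)$ in (14) now proves (C1), with $\theta_0$ as the only peak. The maximizer $W_0$ is unique, and its last block $u_0v_0^*$ determines $v_0$ up to phase. So the top singular value is simple, and $G$ is coherent.

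Suppose instead that $Bv_0=0$. Then $G(\theta)v_0=Dv_0$ has norm $\gamma$ for all $\theta$, so $G(\theta)^*Dv_0=\gamma^2v_0$. Averaging over $\theta$ gives $D^*Dv_0=\gamma^2v_0$, with $\gamma>0$. For a complex Gaussian matrix $D$, the nonzero singular values are almost surely simple, and each corresponding right singular direction is uniformly distributed. These directions almost surely avoid the proper subspace $\ker B$. So this case occurs only on a null set. ∎

### D. Proof of Theorem 6(b)

Write $p=2s$ with $s\ge2$. For even $p$, isometric subspaces of $L_p$ can have different projection properties [16]. We use a simple instance of this phenomenon.

Give the circle $\mathbb T$ and its subgroup $\mathbb T_N$ of order $N$ their uniform probability measures. Let $H$ and $H_N$ be the respective orthogonal projections onto $\operatorname{span}\{1,e^{jt}\}$. Denote their $L_p$ norms by $\kappa$ and $\kappa_N$.

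**Lemma 8.** *We have $\limsup_N\kappa_N\le\kappa$, and $\kappa_N>\kappa$ for some $N>s$.*

*Proof.* Identify functions on $\mathbb T_N$ with step functions. The kernel of $H_N$ then converges uniformly to $1+e^{j(t-t')}$, which proves the first claim.

Since $H$ has finite rank, its norm is attained at some $w$ with $\|w\|_{L_p}=1$. Stationarity gives $HJ(Hw)=\kappa^pJw$, where $J(y)=|y|^{p-2}y$. Hence $Jw\in\operatorname{span}\{1,e^{jt}\}$.

Suppose that $w$ is a trigonometric polynomial. Comparing degrees in $|Jw|^2=(|w|^2)^{p-1}$ shows that $|w|$ is constant. Then $Hw=w$ and $\kappa=1$. But in that case $1+e^{jt}$ would also attain the norm, and the same argument would force it to have constant modulus. So $w$ is not a trigonometric polynomial. Choose $N>s$ such that $\hat w(N)$ or $\hat w(-N)$ is nonzero.

Let $F(u)$ be the mean of $|u_0+u_1e^{jt}|^p$ over $\mathbb T$. This function is strictly convex on $\mathbb C^2$. The integrand has degree at most $s$, so its mean over any coset of $\mathbb T_N$ is also $F(u)$. For $a=0,1$, put
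$$u_a(\phi)=\frac1N\sum_{t\in\phi+\mathbb T_N}w(t)e^{-jat}.$$
The function $u(\phi)$ is nonconstant and has mean $(\hat w(0),\hat w(1))$. Also, $F(u(\phi))$ is at most $\kappa_N^p$ times the mean of $|w|^p$ on that coset. Jensen's inequality gives
$$\kappa^p=F(\hat w(0),\hat w(1))<\frac1{2\pi}\int_0^{2\pi}F(u(\phi))\,d\phi\le\kappa_N^p.\qquad∎$$

Fix this $N$, and fix $\kappa'$ with $\kappa<\kappa'<\kappa_N$. Choose distinct primes $M_1,\dots,M_q>s$ with $\kappa_{M_i}\le\kappa'$, and let $M$ be their product. For $a\in\{0,1\}^q$, put $\omega_a=\exp(2\pi j\sum_ia_i/M_i)$. For $0<\varepsilon<1$, consider the stable system with $n=2^q$ states
$$(x_+)_a=\omega_a\big((1-\varepsilon)x_a+\varepsilon w\big),\qquad z=\sum_ax_a .$$

*The gain.* We have $g_0=0$ and $g_k=\varepsilon(1-\varepsilon)^{k-1}b_k$ for $k\ge1$, where $b_k=\prod_i(1+e^{2\pi jk/M_i})$. Group time into blocks of length $M$. The system becomes a convolution with $M\times M$ matrices. The zeroth matrix is $O(\varepsilon)$. For $i\ge1$, the $i$th is $M\varepsilon(1-\varepsilon)^{Mi}T_\varepsilon$, where
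$$T_\varepsilon=\big[(1-\varepsilon)^{k-l-1}b_{k-l}/M\big]_{0\le k,l<M}.$$
By the Chinese remainder theorem, $T_\varepsilon$ converges to $\bigotimes_iH_{M_i}$, up to a relabeling of the coordinates. The $L_p$ norm of this product is at most $\kappa'^{\,q}$. The scalar weights have a sum tending to one, so
$$\limsup_{\varepsilon\to0}\gamma_p\le\kappa'^{\,q}.\tag{15}$$

*The program.* For multi-indices $\alpha,\beta$ with $|\alpha|=|\beta|=s$, put $m_{\alpha\beta}=\mathbb E\,x^\alpha\bar x^\beta$ and
$$\ell_{\alpha\beta}=\sum_a\big(\alpha_a\,\mathbb E\,w\,x^{\alpha-e_a}\bar x^\beta+\beta_a\,\mathbb E\,\bar w\,x^\alpha\bar x^{\beta-e_a}\big),$$
where $e_a$ is the unit multi-index. The equality constraints of (6) are equivalent to
$$m_{\alpha\beta}=\omega^{\alpha-\beta}\big((1-\varepsilon)^pm_{\alpha\beta}+\varepsilon\ell_{\alpha\beta}+\varepsilon^2r_{\alpha\beta}(\varepsilon)\big).\tag{16}$$
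Here $r_{\alpha\beta}$ is a polynomial in $\varepsilon$ that depends only on moments containing $w$ or $\bar w$.

Call $(\alpha,\beta)$ *resonant* if $\sum_a(\alpha_a-\beta_a)a=0$ in $\mathbb Z^q$. The entries of this vector have modulus at most $s$. By the choice of the primes, resonance is equivalent to $\omega^{\alpha-\beta}=1$. Consider the limiting equations
$$m_{\alpha\beta}=0\ \text{ for nonresonant pairs},\qquad \ell_{\alpha\beta}=p\,m_{\alpha\beta}\ \text{ for resonant pairs}.\tag{17}$$
We give two solutions.

First, let $w^\circ$ be a unit vector that attains the norm of $H_N$, and let $t$ be uniform on $\mathbb T_N^q$. Put
$$w=\prod_iw^\circ(t_i),\qquad u_a=\mathbb E\,we^{-ja\cdot t},\qquad x_a=u_ae^{ja\cdot t}.$$
Nonresonant moments vanish because $N>s$. For a resonant pair, every expectation occurring in $\ell_{\alpha\beta}$ equals $u^\alpha\bar u^\beta=m_{\alpha\beta}$. So (17) holds. Moreover, $\mathbb E|w|^p=1$ and $\mathbb E|z|^p=\kappa_N^{pq}$.

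Second, let $\zeta$ and the $x_a$ be independent standard complex Gaussians, and put $w=\zeta+\sum_ax_a$. Then $m_{\alpha\beta}=0$ for $\alpha\ne\beta$. For a resonant pair, the pair $(\alpha-e_a+e_{a'},\beta)$ is nonresonant whenever $a'\ne a$. So (17) holds again.

The arrays of moments of bidegree $(s,s)$ in $(x,w)$ form a convex cone in the real space of Hermitian arrays. The Gaussian array is an interior point, since every nonzero nonnegative polynomial has positive expectation under a positive density. Mix the first solution with the second, giving the second weight $\delta\in(0,1)$. The result is an interior point that satisfies (17).

Keep all of its moments that contain $w$ or $\bar w$, and solve (16) for the others:
$$m^\varepsilon_{\alpha\beta}=\frac{\omega^{\alpha-\beta}(\varepsilon\ell_{\alpha\beta}+\varepsilon^2r_{\alpha\beta}(\varepsilon))}{1-\omega^{\alpha-\beta}(1-\varepsilon)^p}.$$
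The new array is Hermitian, and by (17) it converges to the old one as $\varepsilon\to0$. For small $\varepsilon$, it is therefore the moment array of a random vector that satisfies the equality constraints of (6).

Normalize $\mathbb E|w|^p$ to one, let $\varepsilon\to0$, and then let $\delta\to0$. This gives
$$\liminf_{\varepsilon\to0}\nu_p\ge\kappa_N^{pq}.$$
Together with (15), this proves the claim for any $c_p>0$ with $2^{c_p}<(\kappa_N/\kappa')^p$. ∎
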